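# Verifying Normal Margins without Labels: A Dimension-Free Cramér–Wold Theorem for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk of a linear classifier can be estimated from unlabeled data if the class proportions are known and the classifier's score is normal within each class. The only available check of this assumption is to fit a one-dimensional Gaussian mixture to each score. We determine what this check certifies. Scores that are all Gaussian mixtures with weights $p$ force a multivariate Gaussian mixture if and only if the subset sums of $p$ are distinct. With tied weights there are counterexamples, which we describe in the common-variance case by hyperbolic polynomials. Our main result is a stable version for distinct subset sums. If all scores in a symmetric convex family fit to within $\epsilon$, then one label exists given which all of them are normal to within $C\exp(-(\log\frac1\epsilon)^c)$, in any dimension and without separation of the classes. A rate of this form is unavoidable. Consequently the existence of such a label can be tested from a number of unlabeled examples linear in the dimension.

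## 1 Introduction

A linear classifier predicts a label $Y$ from features $X\in\mathbb R^d$ through the score $f_\theta(X)=\theta\cdot X$. Its quality is measured by a risk
$$R_Y(\theta)=\mathbb E\,\mathcal L(Y,f_\theta(X)),$$
where $\mathcal L$ is, for example, the log loss or the hinge loss.

Balasubramanian, Donmez and Lebanon [1] showed how to estimate this risk without observing $Y$. Suppose the probabilities $p_k=P(Y=k)$ are known and unequal, and $f_\theta(X)$ is normal given $Y=k$. Then
$$f_\theta(X)\sim\sum_{k=1}^K p_k\,N(\mu_k(\theta),v_k(\theta)). \tag{1}$$
The parameters can be fitted to unlabeled scores and the loss integrated against the fitted components. Minimizing the result over $\theta$ trains a classifier.

Everything rests on normality within the classes, which is a statement about the missing labels. The check proposed in [1] is to compare the histogram of $f_\theta(X)$ with the fitted mixture. However, (1) only says that each score has *its own* latent label. Risk estimation needs *one* label that serves all scores.

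The difference is real. Let $g$ be the density of $\frac12N(-1,1)+\frac12N(1,1)$, which decreases on $[0,\infty)$. Let $X\in\mathbb R^3$ be rotation invariant, with $|X|$ having density $-2rg'(r)$. A coordinate of a uniform point on the sphere is uniform on $[-1,1]$, so $f_\theta(X)$ has density $g$ for every unit $\theta$. Every histogram fits perfectly, and every classifier $\operatorname{sign}f_\theta$ is assigned an error rate of about $0.16$ or $0.84$. Yet for any actual label the error rate is continuous in $\theta$, and its values at $\theta$ and $-\theta$ sum to one. Some classifier therefore has error rate $1/2$.

We show that ties in $p$ are the only source of this failure. For two classes, the condition $p_1\ne p_2$, used in [1] to decide which component is which, also forces the classes to exist. The conclusion survives approximation, with bounds that do not depend on $d$. This is the relevant regime, since in [1] normality comes from a central limit theorem and holds only approximately, in high dimension, for non-sparse $\theta$.

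## 2 Unsupervised Verification of Normality

Fix positive weights $p=(p_1,\dots,p_K)$ summing to one. For $a=(\mu,v)\in\mathbb R^K\times[0,\infty)^K$ we call $P_a=\sum_kp_kN(\mu_k,v_k)$ a *$p$-mixture*. Normal laws may be degenerate and components may coincide. A *label* is a random variable $Y\in\{1,\dots,K\}$, jointly distributed with $X$, such that $P(Y=k)=p_k$. It need not be a function of $X$.

**Definition 1.** The weights $p$ are *untied* if the $2^K$ sums $\sum_{k\in I}p_k$ are distinct.

For $K=2$ this means $p_1\neq p_2$. For every $K$ it holds for almost all $p$.

We compare laws on $\mathbb R$ in the Wasserstein distance $W$, the largest difference of expectations of a 1-Lipschitz function. Let $\Theta\subset\mathbb R^d$ be convex and symmetric about zero, scaled so that
$$\mathbb E|f_\theta(X)|\le1\qquad(\theta\in\Theta).\tag{2}$$
An example is a multiple of $\{\|\theta\|_2\le1,\ \|\theta\|_\infty\le\alpha\}$ with $\alpha$ small. Its sparse members have small norm, so the individual features may be far from normal. A *fit* is any map $\theta\mapsto a(\theta)$ on $\Theta$. We study two errors of a fit.

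$$\boxed{\begin{aligned}\epsilon_*&=\sup_{\theta\in\Theta}W\big(f_\theta(X),\,P_{a(\theta)}\big)\\ \delta_*&=\inf_{Y}\ \sup_{\theta\in\Theta}\ \max_k\ W\big(f_\theta(X)\mid\{Y=k\},\ N(\mu_k(\theta),v_k(\theta))\big)\end{aligned}}$$

The first is what the histogram check measures. The second is what risk estimation needs. Mixing over $k$ gives $\epsilon_*\le\delta_*$. Our results are as follows.

1. For untied $p$, exact fits force $X$ to be a Gaussian mixture (Proposition 3).
2. For every other $p$ this fails as soon as $d\ge2$ (Proposition 5).
3. **Main result.** For untied $p$ and $\epsilon_*\le1/2$,
$$\delta_*\le C\exp\big(-(\log(1/\epsilon_*))^{c}\big),$$
where $c>0$ depends only on $K$ and $C$ only on $p$ (Proposition 9).
4. No such bound holds with $c>1/2$. In particular, no dimension-free power of $\epsilon_*$ bounds $\delta_*$ (Proposition 10).

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $p$ unless stated otherwise.

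### 2.1 Exact Fits

The moments of $P_a$ are the polynomials $F_j(a)$ defined by
$$\sum_{j\ge0}F_j(a)\frac{t^j}{j!}=\sum_kp_ke^{\mu_kt+v_kt^2/2}.$$
We need the classical identifiability of normal mixtures [2] over general fields.

**Proposition 1.** *Over a field of characteristic zero, the formal series $e^{\mu t+vt^2/2}$ with distinct pairs $(\mu,v)$ are linearly independent.*

*Proof.* Take a shortest linear relation with nonzero coefficients that are rational in $t$. Dividing by its first term gives $1+\sum_ic_ie^{q_i}=0$, with nonconstant polynomials $q_i$. Its derivative is a shorter relation, so $c_i'/c_i=-q_i'$ for every $i$. The left side is zero or has negative degree, and the right side is a nonzero polynomial. This is a contradiction. ∎

A set $A\subset\mathbb R^d$ is *Zariski dense* if no nonzero polynomial vanishes on it. Any set of positive measure qualifies. The next statement treats the fitted parameters as algebraic functions of $\theta$. Their conjugates can only exchange components of equal weight.

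**Proposition 2.** *Let $p$ be arbitrary, let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $M_j\in\mathbb K[\theta]$ be homogeneous of degree $j$. Suppose the system*
$$F_j(a)=M_j(\theta),\qquad j\ge1,\tag{3}$$
*has a complex solution for every $\theta$ in a Zariski dense set $A$. It may be supplemented by polynomial equations over $\mathbb K$ in $a$ and finitely many auxiliary unknowns. Then it has a solution in the algebraic closure $\Omega$ of $\mathbb K(\theta)$.*

*Merge the equal components of this solution into distinct pairs $(\mu_i,v_i)$ with weights $w_i$. For each $w$,*
$$Q_w=\prod_{i:\,w_i=w}(s-\mu_i-uv_i)$$
*belongs to $\mathbb K[s,u,\theta]$. It is homogeneous when $s,\theta$ have degree $1$ and $u$ has degree $-1$. In particular, if the $w_i$ are distinct, each $\mu_i$ is a linear form and each $v_i$ is a quadratic form.*

*Proof.* If there were no solution in $\Omega$, the Nullstellensatz would express $1$ as a polynomial combination of the equations over $\mathbb K(\theta)$. Clearing denominators would give a nonzero polynomial in $\theta$ vanishing on $A$. Hence a solution exists, and
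$$\sum_iw_ie^{\mu_it+v_it^2/2}=1+\sum_{j\ge1}M_j(\theta)\frac{t^j}{j!}.\tag{4}$$
An automorphism of $\Omega$ over $\mathbb K(\theta)$ fixes the right side. By Proposition 1 it permutes the pairs and preserves their weights. So the coefficients of $Q_w$ lie in $\mathbb K(\theta)$.

Next we exclude poles. Each $F_j$ is homogeneous of degree $j$ when $\mu$ has degree 1 and $v$ has degree 2. By Proposition 1 and positivity of the weights, the only common complex zero of $F_1,F_2,\dots$ is $a=0$. Their ideal therefore contains all monomials of large degree. By induction on the degree, $\mathbb K[\mu,v]$ is a finitely generated module over $\mathbb K[F_1,F_2,\dots]$. Thus the $\mu_i$ and $v_i$ in (4) are integral over $\mathbb K[\theta]$. This ring is integrally closed, so it contains the coefficients of $Q_w$.

Finally, for real $\lambda\ne0$, extend $\theta\mapsto\lambda\theta$ to an automorphism of $\Omega$. It acts on the right side of (4) as $t\mapsto\lambda t$. By Proposition 1 it maps the set of pairs of weight $w$ onto the corresponding set of pairs $(\lambda\mu_i,\lambda^2v_i)$. This gives the homogeneity. ∎

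**Proposition 3 (Cramér–Wold characterization).** *Suppose $f_\theta(X)$ is a $p$-mixture for every $\theta$ in a Zariski dense set $A$. Assume either that $p$ is untied, or that the $p_k$ are distinct and each of these mixtures has $K$ distinct components. Then $X\sim\sum_kp_kN(b_k,\Sigma_k)$ for some vectors $b_k$ and positive semidefinite matrices $\Sigma_k$.*

*Proof.* Since $A$ spans $\mathbb R^d$, all exponential moments of $X$ are finite. Apply Proposition 2 over $\mathbb R$ with $M_j(\theta)=\mathbb Ef_\theta(X)^j$. Under the second assumption, add the equation
$$z\prod_{k<l}\big((\mu_k-\mu_l)^2+(v_k-v_l)^2\big)=1,$$
which prevents merging. In both cases the $w_i$ are distinct. Hence there are real vectors $b_k$ and real symmetric matrices $\Sigma_k$ with
$$\mathbb Ee^{itf_\theta(X)}=\sum_kp_k\exp\big(it\,b_k\cdot\theta-t^2\theta^\top\Sigma_k\theta/2\big)$$
for all $t$ and $\theta$.

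Suppose $\min_k\theta^\top\Sigma_k\theta=-\beta<0$. The terms attaining the minimum sum to $e^{\beta t^2/2}$ times a trigonometric sum with positive coefficients. That sum has positive mean square, so it does not tend to zero. The characteristic function would then be unbounded. Thus every $\Sigma_k$ is positive semidefinite. ∎

### 2.2 Tied Label Marginals

**Definition 2.** A real homogeneous polynomial $Q(s,\theta)$, of positive degree and monic in $s$, is *hyperbolic* if its roots in $s$ are real for every real $\theta$.

Examples are $s^2-|\theta|^2$ and $\det(sI-\sum_j\theta_jA_j)$ for symmetric matrices $A_j$. The next result describes, up to added Gaussian noise, all vectors whose scores are mixtures with fixed weights and a common variance.

**Proposition 4.** *Consider the representation*
$$f_\theta(X)\sim\sum_iw_i\sum_{\lambda:\,Q_i(\lambda,\theta)=0}N(\lambda,\theta^\top\Sigma\theta)\qquad\text{for all }\theta\in\mathbb R^d.\tag{5}$$
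*Here the finitely many $Q_i$ are hyperbolic, roots are counted with multiplicity, $w_i>0$, $\sum_iw_i\deg Q_i=1$ and $\Sigma\succeq0$.*

*(a) Let $p$ be arbitrary. If every score of $X$ is a $p$-mixture whose components share a variance, then (5) holds for some $Q_i,w_i,\Sigma$.*

*(b) For any such $Q_i$ and $w_i$ there is a $\sigma$ such that, for every $\Sigma\succeq\sigma^2I$, some $X$ satisfies (5).*

*(c) A vector satisfying (5) is a finite Gaussian mixture if and only if every $Q_i$ is a product of real linear forms.*

*Proof.* (a) Apply Proposition 2 to the moments of $X$, with the added equations $v_1=\dots=v_K$. The common value $v$ is a quadratic form, as the coefficient of $us^{\deg_s Q_w-1}$ in $Q_w$ shows. Take for the $Q_i$ the nonconstant polynomials $Q_w(s,0,\theta)$. By Newton's identities, (4) is a family of polynomial identities in $v$ and the coefficients of the $Q_i$. It can therefore be evaluated at any real $\theta$. Comparing it with the real mixture at that $\theta$, by Proposition 1, shows that all roots are real and $v(\theta)\ge0$.

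(b) We can mix laws and add independent Gaussian noise. So it suffices to treat $\Sigma=\sigma^2I$, all large $\sigma$, and one polynomial $Q$, with roots $\lambda_1,\dots,\lambda_r$. The function $T(z)=r^{-1}\sum_ke^{\lambda_k(z)}$ is entire on $\mathbb C^d$ and grows at most exponentially. Let $\varphi$ be the standard normal density on $\mathbb R^d$, let $\xi,\xi'$ be independent standard normal vectors, and put
$$g(x)=\varphi(x)\,\mathbb E\,T\big((x+i\xi)/\sigma\big).$$
This is real, by the symmetry of $\xi$. The mean value property gives
$$\int e^{y\cdot x}g(x)\,dx=e^{|y|^2/2}\,\mathbb E\,T\big((y+\xi'+i\xi)/\sigma\big)=e^{|y|^2/2}\,T(y/\sigma).$$
If $g\ge0$, it is thus a probability density, and $\sigma$ times a vector with density $g$ satisfies (5).

To prove positivity we use the Helton–Vinnikov theorem [3, 4]: every hyperbolic polynomial in three variables $(s,\alpha,\beta)$ equals $\det(sI-\alpha H-\beta V)$ for some real symmetric $H,V$. Fix $x$ and $\xi$ and apply this to $Q(s,(\alpha x+\beta\xi)/\sigma)$. Then
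$$r\,T\big((x+i\xi)/\sigma\big)=\operatorname{tr}e^{H+iV},\qquad r\,T(x/\sigma)=\operatorname{tr}e^H,\qquad\|V\|=\max_k|\lambda_k(\xi)|/\sigma.$$
Expand
$$e^{H+iV}=\sum_{j\ge0}i^j\int e^{s_0H}Ve^{s_1H}\cdots Ve^{s_jH}\,ds,$$
where the integral is over the simplex $s_0+\dots+s_j=1$, of volume $1/j!$. By Hölder's inequality for Schatten norms, the integrand has trace norm at most $\|V\|^j\operatorname{tr}e^H$. The odd terms are purely imaginary. Hence
$$g(x)\ge\varphi(x)\,T(x/\sigma)\Big(2-\mathbb E\cosh\big(\max_k|\lambda_k(\xi)|/\sigma\big)\Big).$$
The last factor does not depend on $x$ and tends to 1 as $\sigma\to\infty$.

(c) If all $Q_i$ split, (5) lists the projections of a Gaussian mixture, and projections determine a law [5]. Conversely, let $X$ be a finite Gaussian mixture with means $b_k$. By Proposition 1, each $Q_i(\cdot,\theta)$ equals one of finitely many products of the factors $s-b_k\cdot\theta$. One product occurs for a Zariski dense set of $\theta$, and hence for all $\theta$. ∎

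**Proposition 5.** *If $p$ is not untied and $d\ge2$, there is an $X$ whose scores are all $p$-mixtures, but for which no label makes all scores conditionally normal.*

*Proof.* There are two disjoint nonempty sets of classes with the same mass $w$. Apply Proposition 4(b) to $s^2-\theta_1^2-\theta_2^2$ with weight $w$ and, if $2w<1$, to $s$ with weight $1-2w$. All scores are $p$-mixtures. A label making them conditionally normal would make $X$ a finite Gaussian mixture, contrary to Proposition 4(c). ∎

It also matters that the weights are held fixed across directions. Repeat the proof of Proposition 4(b) with
$$T(z)=\operatorname{tr}\left[\begin{pmatrix}2/3&0\\0&1/3\end{pmatrix}\exp\begin{pmatrix}z_1&z_2\\z_2&-z_1\end{pmatrix}\right].$$
The same expansion bounds the real part below by $\big(\frac13-\frac23(\cosh\|V\|-1)\big)\operatorname{tr}e^H$, so $g\geq0$ for large $\sigma$. The resulting scores are two-component mixtures with means $\pm|\theta|$ and weights $\frac12\pm\theta_1/(6|\theta|)$. These weights are unequal for almost every $\theta$, yet $X$ is not a finite Gaussian mixture.

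### 2.3 Coherence of Approximate Fits

Until the end of Section 2.5, $p$ is untied. By (2), any parameter $a$ that fits a score to within distance 1 satisfies $|a|\le C$.

**Proposition 6.** *The polynomials $F_1,F_2,\dots$ separate the points of $\mathbb C^{2K}$. Moreover, there is an integer $J\geq2$ such that, for $a,a'$ in a bounded set,*
$$|a-a'|\le C\max_{j\le J}|F_j(a)-F_j(a')|^c.\tag{6}$$
*For bounded mixture parameters, $|a-a'|\le C\,W(P_a,P_{a'})^c$. Here $C$ also depends on the bound.*

*Proof.* Suppose all $F_j$ agree at $a$ and $a'$. By Proposition 1, the classes that carry a given pair $(\mu,v)$ have the same total mass under $a$ and under $a'$. As $p$ is untied, they are the same classes. So $a=a'$.

By the Nullstellensatz, a power of each coordinate of $a-a'$ is a polynomial combination of finitely many differences $F_j(a)-F_j(a')$. This gives (6). An optimal coupling and the Cauchy–Schwarz inequality give $|F_j(a)-F_j(a')|\le C\,W(P_a,P_{a'})^{1/2}$, and the last claim follows. ∎

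We now show that the fitted means are nearly linear and the fitted variances nearly quadratic. Let $B_1^m$ be the unit $\ell_1$ ball of $\mathbb R^m$.

**Proposition 7.** *Let $Z\in\mathbb R^m$ satisfy $\mathbb E|t\cdot Z|\le1$ and $W(t\cdot Z,P_{a(t)})\le\epsilon$ for all $t\in B_1^m$, where $0<\rho:=m\sqrt\epsilon\le1$. Then there are vectors $b_k$ and symmetric matrices $\Sigma_k$, with entries bounded by $C$, such that*
$$|\mu_k(t)-b_k\cdot t|+|v_k(t)-t^\top\Sigma_kt|\le C\rho^c\qquad(t\in B_1^m).$$

*Proof.* By appending zero coordinates we may assume $m\ge J$. For $i\le i'$ define
$$(b_k)_i=\mu_k(e_i),\qquad(\Sigma_k)_{ii'}=v_k\Big(\frac{e_i+e_{i'}}2\Big)-v_k\Big(\frac{e_i-e_{i'}}2\Big),$$
and put $a^\circ(t)=(b_k\cdot t,\ t^\top\Sigma_kt)_k$.

*An algebraic identity in dimension $J$.* Let $A=B_1^J\cap\mathbb Q^J$. Fix a finite set $A_0\subset A$ on which polynomials of degree at most $J$ are determined by their values. Regard the $a(t)$, $t\in A$, and the coefficients of homogeneous polynomials $M_j$ of degree $j\ge1$ as unknowns. Consider the equations
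$$F_j(a(t))-M_j(t)=0\qquad(j\ge1,\ t\in A).\tag{7}$$
In any complex solution, the $\mu_k$ are linear and the $v_k$ are quadratic on $A$. This follows from Proposition 2 and the first claim of Proposition 6. So $a=a^\circ$ on $A$.

The Nullstellensatz holds over $\mathbb C$ in countably many variables [6]: a polynomial vanishing on all zeros of an ideal has a power in that ideal. Hence, for $t\in A_0$, a power of each coordinate of $a(t)-a^\circ(t)$ is a finite polynomial combination of the left sides of (7). These identities depend only on $p$. Let $J'\ge J$ bound all indices $j$ that occur in them.

*Approximate solutions.* Put $B=1+\log(1/\epsilon)$, let $E=\{\|Z\|_\infty\le B\}$, and define
$$M_j(t)=\mathbb E\big[(t\cdot Z)^j1_E\big].$$
Couple $U=t\cdot Z$ with $V\sim P_{a(t)}$ so that $\mathbb E|U-V|\le\epsilon$. Then $P(|U|>B)\le\epsilon+P(|V|>B-1)\le C\epsilon$. Taking $t=e_i$ gives $P(E^c)\le Cm\epsilon$.

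Write $[x]$ for $x$ clipped to $[-B,B]$. On $E$ we have $U=[U]$. Passing from $\mathbb EU^j1_E$ to $\mathbb E[U]^j$, then to $\mathbb E[V]^j$ and $\mathbb EV^j$, we get
$$|M_j(t)-F_j(a(t))|\le CB^jm\epsilon+jB^{j-1}\epsilon+C\epsilon\le C\rho\qquad(j\le J').\tag{8}$$

Restrict to any $J$ coordinates, in their natural order. By (8) the restricted $M_j$ are bounded on $B_1^J$, so their coefficients are bounded. The algebraic identities then give $|a(t)-a^\circ(t)|\le C\rho^c$ on the copy of $A_0$ in these coordinates.

*Extension to $B_1^m$.* For $j\le J$, the difference $M_j(t)-F_j(a^\circ(t))$ is a homogeneous polynomial of degree $j$. It is $O(\rho^c)$ on every such copy of $A_0$. Each monomial involves at most $J$ coordinates, so every coefficient is $O(\rho^c)$. Since $\sum_{|\alpha|=j}|t^\alpha|\le\|t\|_1^j$, the polynomial is $O(\rho^c)$ on all of $B_1^m$. Now (8) and (6) finish the proof. ∎

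### 2.4 Fourier Approximation of the Posterior

Proposition 7 yields a Gaussian mixture $G$ whose characteristic function is close to that of $Z$. In high dimension the two laws can still be far apart in total variation, so the label of $G$ cannot simply be transferred by a coupling.

What does transfer is the expectation of a function of small Fourier norm. For $u(x)=\int e^{i\omega\cdot x}d\nu(\omega)$, let $\|u\|_A$ be the total variation of the complex measure $\nu$. This norm dominates $\sup|u|$, is submultiplicative, and is invariant under invertible affine maps. If two characteristic functions differ by at most $\eta$ everywhere, the corresponding expectations of $u$ differ by at most $\eta\|u\|_A$.

The main analytic step is that the posterior of any Gaussian mixture has an approximation of quasi-polynomial Fourier norm.

**Proposition 8.** *For every $K$ there are $\gamma_K\ge1$ and $L_K$ such that the following holds for $L\ge L_K$. Let $G_k=N(b_k,\Sigma_k)$, $k\le K$, have densities $g_k$ on $\mathbb R^m$, and suppose*
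$$m\le e^L,\qquad|b_k|\le e^L,\qquad e^{-L}I\preceq\Sigma_k\preceq e^LI,\qquad e^{-L}\le w_k\le1.$$
*Put $q_k=w_kg_k/\sum_lw_lg_l$. Then there are real functions $u_k$ with*
$$\|u_k\|_A\le\exp(L^{\gamma_K}),\qquad\|u_k-\sqrt{q_k}\|_{L^4(G_l)}\le e^{-L}\quad\text{for all }k,l.$$

*Proof.* In this proof constants depend only on $K$, and $L$ is large. Call a function *cheap* if its Fourier norm is at most $\exp(L^{O(1)})$. We use induction on $K$, the case $K=1$ being trivial. Put
$$L'=(L+2)^{\gamma_{K-1}},\qquad D=(L')^2.$$
By induction, every proper subfamily of the components has approximants of norm at most $e^{L'}$ and accuracy $e^{-L-2}$.

The conclusion is affine invariant. We may therefore assume that $K^{-1}\sum_kG_k$ has mean zero and covariance $I$. Then $e^{-CL}I\preceq\Sigma_k\preceq KI$ and $|b_k|^2\le K$.

We use two tools. First, for $T=x^\top Ax+\beta\cdot x+\alpha$ with $A$ symmetric and $r\ge2$, the Hanson–Wright inequality [7] gives
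$$\|T-\mathbb E_{G_l}T\|_{L^r(G_l)}\le C\big(\sqrt r\,(\|A\|_F+|\beta|)+r\|A\|_{\rm op}\big).\tag{9}$$

Second, consider a polynomial of degree $n\geq1$ whose coefficients have absolute sum $S$. Replace each $x_i$ by $\Lambda\sin(x_i/\Lambda)$, with $\Lambda\geq1$. The result has Fourier norm at most $S\Lambda^n$. Since $|\sin y|\le|y|$ and $|y-\sin y|\le|y|^3/6$, the change in $L^4(G_l)$ is at most $S(Cn)^{Cn}\Lambda^{-2}$. Consequently:

$(*)$ If $n$, $\log S$ and $N$ are at most $L^{O(1)}$, the polynomial is within $e^{-N}$ of a single cheap function in every $L^4(G_l)$.

**Case 1: some $\|\Sigma_k-\Sigma_{k'}\|_F\ge D$.** Let $\Delta=\Sigma_k-\Sigma_{k'}$ have the largest Frobenius norm among all pairs. Put
$$T=\frac{x^\top\Delta x-\operatorname{tr}(\Delta\Sigma_{k'})}{\|\Delta\|_F^2},\qquad t_l=\frac{\operatorname{tr}(\Delta(\Sigma_l-\Sigma_{k'}))}{\|\Delta\|_F^2}.$$
The $t_l$ lie in $[-1,1]$ and include 0 and 1. Choose $\tau\in(0,1)$ at distance at least $1/(2K)$ from all of them, and let $\mathcal I=\{l:t_l>\tau\}$. By (9), $\|T-t_l\|_{L^r(G_l)}\le C(\sqrt r/D+r/D^2)$. Therefore
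$$G_l\big(|T-t_l|>1/(4K)\big)\le e^{-cD^2}.\tag{10}$$

Let $\chi$ be the Bernstein polynomial of degree $n=\lceil D\rceil$ of the function $1\{t>\tau\}$ on $[-2,2]$. Its coefficient sum is at most $C^n$. By Hoeffding's inequality, it is within $e^{-cn}$ of the indicator at points of $[-2,2]$ at distance at least $1/(4K)$ from $\tau$. The moment bound gives $\|\chi(T)\|_{L^8(G_l)}\le C^n$, so the event in (10) contributes at most $C^ne^{-cD^2}$ to the $L^4$ error. By $(*)$ there is a real cheap function $\tilde\chi$ with
$$\|\tilde\chi-1\{l\in\mathcal I\}\|_{L^4(G_l)}\le Ce^{-cD}\quad\text{for all }l.$$

If $j$ and $l$ are on opposite sides of the split, (10) gives
$$\mathbb E_{G_l}q_j\le e^L\int\min(g_j,g_l)\le2e^{L-cD^2}.$$
For $j\in\mathcal I$, let $q_j^{\mathcal I}$ be the posterior within the subfamily $\mathcal I$, so that $q_j=q_j^{\mathcal I}\sum_{i\in\mathcal I}q_i$. It follows that $\sqrt{q_j}$ is within $e^{-cD^2}$ of $1\{l\in\mathcal I\}(q_j^{\mathcal I})^{1/2}$ in $L^4(G_l)$.

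Take $u_j=\tilde\chi\,u_j^{\mathcal I}$, where $u_j^{\mathcal I}$ comes from the induction hypothesis. This function is cheap, and its error is at most
$$e^{-L-2}+Ce^{L'-cD}+e^{-cD^2}\le e^{-L}.$$
For $j\notin\mathcal I$, use $1-\tilde\chi$ and the complementary subfamily.

**Case 2: all $\|\Sigma_k-\Sigma_{k'}\|_F<D$.** Since $K^{-1}\sum_l(\Sigma_l+b_lb_l^\top)=I$, we have $\|\Sigma_k-I\|_F\le2D$. Let $\ell_k=\log(w_kg_k/\varphi)$, where $\varphi$ is the standard normal density. These are quadratic polynomials with $\|\ell_k\|_{L^8(G_l)}\le e^{CL}$.

We have $\sqrt{q_k}=\Psi(\ell)$, where $\Psi(y)=e^{y_k/2}(\sum_je^{y_j})^{-1/2}$. The function $\Psi$ is analytic and bounded by 2 for $\|\operatorname{Im}y\|_\infty\le1$. For a suitable $\Lambda=e^{O(L)}$, multiplying $\Psi(\ell)$ by $e^{-|\ell|^2/\Lambda^2}$ changes it by at most $e^{-2L}$ in every $L^4(G_l)$. Shifting contours gives
$$\Psi(y)e^{-|y|^2/\Lambda^2}=\int_{\mathbb R^K}\zeta(s)e^{is\cdot y}ds,\qquad|\zeta(s)|\le C\Lambda^Ke^{-\|s\|_1}.$$
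Truncate the integral to $\|s\|_1\le L^2$ and take a Riemann sum in $L^4$. This approximates $\sqrt{q_k}$ to within $3e^{-2L}$ by a finite combination of functions $e^{is\cdot\ell}$, with coefficient sum $e^{O(L)}$. It now suffices to approximate each $e^{is\cdot\ell}$ to within $Ce^{-L^2}$ by a cheap function, and to take real parts at the end.

At most $16D^2$ eigenvalues of $\Sigma_j$ are below $1/2$. The remaining eigendirections contribute to $\ell_j$ a quadratic part of Frobenius norm at most $2D$ and a linear part of norm at most $C$. Form the combination of these contributions with coefficients $s_j$. For any constant $c_0>0$, its quadratic part has at most $4L^4D^2/c_0^2$ eigenvalues of absolute value above $c_0$. Grouping these with the exceptional directions of the $\Sigma_j$, we can write $s\cdot\ell=T_1+T_2$, where:

* $T_1$ is a real quadratic polynomial in the projection $x'$ of $x$ onto a subspace of dimension $L^{O(1)}$, and its quadratic part has norm $e^{O(L)}$;
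* $T_2=x^\top Ax-\operatorname{tr}A+\beta\cdot x$, with $\|A\|_F+|\beta|\le CL^2D$ and $\|A\|_{\rm op}\le c_0$.

For the first factor put $\Lambda_1=e^{L^2}$. The function $e^{iT_1-|x'|^2/\Lambda_1^2}$ has modulus at most 1 and is within $e^{-L^2}$ of $e^{iT_1}$ in every $L^4(G_l)$. After a rotation, and up to a constant phase, it is a product of $L^{O(1)}$ univariate factors $e^{i\lambda y^2+i\beta' y-y^2/\Lambda_1^2}$. Each has Fourier norm $(1+\lambda^2\Lambda_1^4)^{1/4}$, so the product is cheap.

For the second factor, $\|\Sigma_l-I\|_F\le2D$ gives $|\mathbb E_{G_l}T_2|\le CL^2D^2$. By (9), the first $n$ terms of the exponential series approximate $e^{iT_2}$ in $L^4(G_l)$ with error at most
$$\frac{\|T_2\|_{L^{4n}(G_l)}^n}{n!}\le\Big(\frac{CL^2D^2}{\sqrt n}+Cc_0\Big)^n\le e^{-n},$$
provided $c_0$ is a small constant and $n$ is a large constant multiple of $L^4D^4$. By $(*)$ this polynomial can be replaced by a cheap function at a further cost of $e^{-L^2}$. The product of the two approximants is cheap and is within $3e^{-L^2}$ of $e^{is\cdot\ell}$. ∎

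### 2.5 Existence of a Common Label

**Proposition 9 (main result).** *For every $K$ there is $c_K>0$, and for every untied $p$ there is $C$, with the following property. Let $X$ be a random vector of any dimension, and let $\Theta$ be a symmetric convex set satisfying (2). Suppose $0<\epsilon\le1/2$ and*
$$W(f_\theta(X),P_{a(\theta)})\le\epsilon\qquad\text{for all }\theta\in\Theta.$$
*Then there is a label $Y$ such that, for all $\theta\in\Theta$ and all $k$,*
$$W\big(f_\theta(X)\mid\{Y=k\},\ N(\mu_k(\theta),v_k(\theta))\big)\le C\exp\big(-(\log(1/\epsilon))^{c_K}\big).$$

*Proof.* We may assume $\epsilon$ is small, since otherwise a label independent of $X$ suffices. Put
$$B=(\log(1/\epsilon))^{1/(\gamma_K+1)},\qquad\delta=e^{-B},\qquad m=\lceil\delta^{-2}\rceil.$$
Let $\mathcal H$ be the set of measurable $h=(h_1,\dots,h_K)$ with $h_k\ge0$ and $\sum_kh_k=1$. It is convex and weakly compact in $L^2(P_X)^K$.

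A *test* is a triple $\tau=(\theta,k,\psi)$, where $\theta\in\Theta$ and $\psi$ is 1-Lipschitz and vanishes outside $[-B,B]$. Such a function satisfies $|\psi|\le B$ and $\|\psi\|_A\le C(\|\psi\|_2+\|\psi'\|_2)\le CB^{3/2}$. The discrepancy of $h$ on the test is
$$\mathcal D_\tau(h)=\mathbb E\big[h_k(X)\psi(f_\theta(X))\big]-p_k\int\psi\,dN(\mu_k(\theta),v_k(\theta)).$$

*Step 1: any $m$ tests can be passed together.* Let their directions be $\theta_1,\dots,\theta_m$, and put $Z=(f_{\theta_i}(X))_{i\le m}$. For $t\in B_1^m$ the vector $\sum_it_i\theta_i$ lies in $\Theta$. Proposition 7 therefore provides $b_k$ and $\Sigma_k$ with error $\eta=C(m\sqrt\epsilon)^c$. We may take $\eta\ge\epsilon$, and $m\eta\le\delta^2$ for small $\epsilon$.

Since $v_k\ge0$, we have $\Sigma_k\succeq-m\eta I$. Define
$$G_k=N\big(b_k,\ \Sigma_k+(m\eta+\delta^2)I\big),\qquad G=\sum_kp_kG_k,\qquad Z'=Z+\delta\xi,$$
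where $\xi$ is an independent standard normal vector. At a frequency $\omega$ with $\|\omega\|_1=r$, the characteristic functions of $Z'$ and $G$ differ by at most
$$(r\epsilon+r\eta+r^2m\eta)\,e^{-\delta^2r^2/(2m)}\le Cm^2\eta/\delta^2=:\eta'.$$

Apply Proposition 8 with $L=3B$ and $w_k=p_k$. It gives functions $u_k$ of Fourier norm at most $N=\exp((3B)^{\gamma_K})$, with $\|u_k^2-q_k\|_{L^2(G)}\le3\delta$. Since $\eta'\le\exp(CB-cB^{\gamma_K+1})$, we have $N^4\eta'\le\delta^2$ for small $\epsilon$.

Put $S=\sum_ku_k^2$. The function $(S-1)^2$ has Fourier norm at most $CN^4$, and its expectation under $G$ is at most $C\delta^2$. Therefore
$$\mathbb E\,(S(Z')-1)^2\le C\delta^2.$$
Let $\tilde h_k=u_k^2/S$, with $\tilde h_k=1/K$ where $S=0$. These functions are nonnegative, sum to one, and satisfy $|\tilde h_k-u_k^2|\le|S-1|$. For each test function $\psi$ and each $i$,
$$\begin{aligned}\mathbb E\,\tilde h_k(Z')\psi(Z_i)&=\mathbb E\,u_k(Z')^2\psi(Z_i')+O(B\delta)\\&=\int u_k(x)^2\psi(x_i)\,dG+O(B\delta)\\&=p_k\int\psi(x_i)\,dG_k+O(B\delta).\end{aligned}$$
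The second line uses the Fourier norm, and the third uses $q_k\,dG=p_k\,dG_k$. The $i$th marginal of $G_k$ is within $C\delta$ of $N(\mu_k(\theta_i),v_k(\theta_i))$ in the distance $W$. So $h_k(X)=\mathbb E[\tilde h_k(Z')\mid X]$ has discrepancy at most $CB\delta$ on all $m$ tests.

*Step 2: all tests can be passed together.* Let $\nu$ be a finitely supported distribution on tests, and let $\mathcal D_\nu$ be the average of $\mathcal D_\tau$ under $\nu$. Draw $\tau_1,\dots,\tau_m$ independently from $\nu$.

For fixed $x$, the coefficient of $h_k(x)$ in $m^{-1}\sum_i\mathcal D_{\tau_i}-\mathcal D_\nu$ has mean zero and standard deviation at most $B/\sqrt m$. The same holds for the constant term. Since $0\le h_k\le1$, integrating over $x$ gives
$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1m\sum_i\mathcal D_{\tau_i}(h)-\mathcal D_\nu(h)\Big|\le(K+1)B\delta.$$
By Step 1, $\min_h\mathcal D_\nu(h)\le CB\delta$ for every $\nu$.

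The function $\mathcal D_\nu(h)$ is affine in each argument and weakly continuous on the compact convex set $\mathcal H$. The minimax theorem [8] thus allows us to exchange $\sup_\nu$ and $\min_h$. As the tests are closed under $\psi\mapsto-\psi$, a single $h$ satisfies $|\mathcal D_\tau(h)|\le CB\delta$ for all $\tau$.

*Step 3: tails and marginals.* Let $\psi$ be any 1-Lipschitz function with $|\psi(0)|\le1$. Clipping $\psi(x)$ between $\pm(B-|x|)_+$ produces a test function. The change is at most $(1+2|x|-B)_+$. This has expectation at most $C\delta$ under $P_{a(\theta)}$, and hence at most $C\delta+2\epsilon$ under the law of $f_\theta(X)$. So the discrepancy is at most $\delta'=CB\delta$ for all such $\psi$.

Taking $\psi=1$ gives $|\mathbb Eh_k-p_k|\le\delta'$. Let $\alpha=\delta'/\min_kp_k$, which is below 1 for small $\epsilon$, and define $Y$ by
$$P(Y=k\mid X)=(1-\alpha)h_k(X)+p_k-(1-\alpha)\mathbb Eh_k.$$
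These numbers are nonnegative, sum to one, and have means $p_k$. They differ from $h_k$ by at most $\alpha$, so by (2) the discrepancies change by at most $2\alpha$. Dividing by $p_k$ bounds the required distance by $CBe^{-B}$. This proves the claim with $c_K=1/(\gamma_K+2)$. ∎

The proof uses $X$ only through finitely many scores at a time. It applies unchanged to any symmetric convex family of functions of $X$ satisfying (2), such as a ball in a reproducing kernel Hilbert space.

### 2.6 The Rate in High Dimension

The parameter errors in Propositions 6 and 7 are powers of $\epsilon$. The weaker form of the rate in Proposition 9 is nevertheless necessary.

**Proposition 10.** *Let $K\ge2$ and let $p$ be arbitrary. For every large integer $r$ there are a random vector $X$ and a fit on the Euclidean unit ball $\Theta$ such that (2) holds and*
$$\epsilon_*\le r^{-r^2},\qquad\delta_*\ge r^{-5r}.$$
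*Consequently Proposition 9 is false for every exponent $c_K>1/2$.*

*Proof.* Put $\lambda=r^{-r}$ and $d=r^2/\lambda^2$. For $x\in[0,1]$, let $g_x$ be the density of $N(0,I_d/(1+\lambda x))$. Let $x_j=j/r^3$ for $0\le j<r$. Let $c_j$ be the Lagrange weights satisfying $\sum_jc_jQ(x_j)=Q(1)$ for all polynomials $Q$ of degree below $r$. Then
$$\sum_jc_j=1,\qquad\sum_j|c_j|\le\sum_j\frac{r^{3(r-1)}}{j!\,(r-1-j)!}\le r^{3r}.$$
With $\tau=\min(p_1,1-p_1)\,r^{-3r}/3$, let $X$ have density
$$(1-p_1)g_0+p_1g_1+\tau\Big(\sum_jc_jg_{x_j}-g_1\Big).$$
This function is nonnegative because, for $x\le r^{-2}$,
$$g_x\le e^{d\lambda^2x/4}g_0^{1-x}g_1^x\le2\max(g_0,g_1).$$
Fit class 1 by $N(0,|\theta|^2/(1+\lambda))$ and every other class by $N(0,|\theta|^2)$.

*The scores fit well.* For a 1-Lipschitz $\psi$ with $\psi(0)=0$, the function $x\mapsto\int\psi\,dN(0,1/(1+\lambda x))$ extends analytically to $|x|\le1/(2\lambda)$. It is bounded there by an absolute constant. Cauchy's estimate and the Lagrange remainder formula give $\epsilon_*\le C\tau(4\lambda)^r\le r^{-r^2}$. Also $\mathbb E|f_\theta(X)|\le\sqrt{2/\pi}+\epsilon_*\le1$.

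*No label fits comparably well.* Let $U(y)$ be the average of $|\theta\cdot y|$ over unit vectors $\theta$. This function is $d^{-1/2}$-Lipschitz, and its mean under $g_x$ is $m_x=\sqrt{2/\pi}\,(1+\lambda x)^{-1/2}$. Put $s=(m_0+m_1)/2$. For large $r$, both $s-m_1$ and all $m_{x_j}-s$ are at least $\lambda/8$. Gaussian concentration bounds $\int(U-s)_+\,g_1$ and each $\int(s-U)_+\,g_{x_j}$ by $\lambda e^{-r^2/128}$. Hence
$$\mathbb E(s-U(X))_+\le(p_1-\tau)(s-m_1)+2\lambda e^{-r^2/128}.$$

If a label achieves error $\delta$, averaging over $\theta$ gives $\mathbb E[U(X)\mid Y=1]\le m_1+\delta$. Therefore
$$\mathbb E(s-U(X))_+\ge p_1(s-m_1-\delta).$$
Comparing the two bounds yields $\delta\ge\tau\lambda/8-2\lambda e^{-r^2/128}\ge r^{-5r}$. ∎

## 3 Application 1: Testing the Normality Assumption

Call a label *$\delta$-normal* if, for each $\theta\in\Theta$ and each class, the conditional law of $f_\theta(X)$ is within $\delta$ of some normal law. In this section and the next, $p$ is untied, $\Theta$ is symmetric and convex, and $\mathbb Ef_\theta(X)^2\le1$ on $\Theta$.

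Let $X^{(1)},\dots,X^{(n)}$ be an unlabeled iid sample with $n\geq d$, and let $P_n^\theta$ be the empirical law of the score. Let $\hat a(\theta)$ be any fit computed from the sample, such as the likelihood fit of [1]. Its residual
$$\hat\epsilon=\sup_{\theta\in\Theta}W(P_n^\theta,P_{\hat a(\theta)})$$
is a function of the data.

**Proposition 11.** *For $\beta\in(0,1)$ let $e_n=C\beta^{-1}(d/n)^{1/4}$. With probability at least $1-\beta$, both of the following hold.*

*(a) If an $\epsilon_0$-normal label exists, the fit minimizing $W(P_n^\theta,P_a)$ has $\hat\epsilon\le\epsilon_0+e_n$.*

*(b) For any fit with $\hat\epsilon+e_n\le1/2$, there is a label whose conditional score laws are all within*
$$\hat\delta=C\exp\Big(-\Big(\log\frac1{\hat\epsilon+e_n}\Big)^{c_K}\Big)$$
*of the fitted components.*

*Proof.* By Markov's inequality, the triangle inequality and Proposition 9, it suffices to show
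$$\mathbb E\sup_\theta W(P_n^\theta,f_\theta(X))\le C(d/n)^{1/4}.$$
The distance $W$ is the integral of the absolute difference of the distribution functions. By the Vapnik–Chervonenkis bound for halfspaces, the interval $[-B,B]$ contributes at most $CB\sqrt{d/n}$ in expectation.

The rest of the line contributes at most the sum of the empirical and true means of $(|f_\theta|-B)_+$. The true mean is at most $1/B$. By symmetrization and contraction, the expected supremum of the difference of the two means is at most $C\sqrt{d/n}$. Take $B=(n/d)^{1/4}$. ∎

Thus, for small $\delta$, a sample of size $n=d\exp((\log\frac1\delta)^{O(1)})$ distinguishes two situations with high probability. In the first, an $\exp(-(\log\frac1\delta)^{C})$-normal label exists. In the second, no $\delta$-normal label exists. The test only fits one-dimensional mixtures.

## 4 Application 2: Unsupervised Training of Classifiers

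The plug-in risk estimate of [1] is
$$\hat R_n(\theta)=\sum_kp_k\int\mathcal L(k,\cdot)\,dN(\hat\mu_k(\theta),\hat v_k(\theta)).$$
Proposition 9 tells us what minimizing it achieves, without assuming any model for the classes.

**Proposition 12.** *On the event of Proposition 11, suppose $\hat\epsilon+e_n\le1/2$. Then there is a label $Y$ such that, for every loss that is 1-Lipschitz in the score and every minimizer $\hat\theta$ of $\hat R_n$ over $\Theta$,*
$$\sup_{\theta\in\Theta}|\hat R_n(\theta)-R_Y(\theta)|\le\hat\delta,\qquad R_Y(\hat\theta)\le\inf_{\theta\in\Theta}R_Y(\theta)+2\hat\delta.$$
*For every $\epsilon_0$-normal label with $\epsilon_0\le1$, the same bounds hold with $C(\hat\epsilon+e_n+\epsilon_0)^c$ in place of $\hat\delta$.*

*Proof.* Integrate the loss against the laws in Proposition 11(b). This gives the first bound, and the second follows by applying the first twice.

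For an $\epsilon_0$-normal label, let $a'(\theta)$ be the parameters of its approximating normal laws. Then $W(P_{\hat a(\theta)},P_{a'(\theta)})\le\hat\epsilon+e_n+\epsilon_0$. Apply Proposition 6 and the inequality $W(N(\mu,v),N(\mu',v'))\le|\mu-\mu'|+|v-v'|^{1/2}$. ∎

When the residual is small, unsupervised training is therefore approximate risk minimization for one fixed label. All labels that satisfy the normality assumption have nearly the same risks as this one. The result covers the log loss and the hinge loss. It also covers, term by term, the multiclass losses of [1], which are sums of functions of single scores.

## 5 Related Work

The estimator and the histogram check are due to [1], where consistency is proved assuming that a label with exactly normal scores exists. Steinhardt and Liang [9] replace normality by three conditionally independent views. Both works derive risk estimates from an assumed latent structure. Here the latent structure is derived from observable laws.

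The Cramér–Wold theorem [5] says that projections determine a law, and a vector with normal projections is normal. Fraiman, Moreno and Ransford [10] show that two laws *already known to be* Gaussian mixtures are distinguished by finitely many prescribed projections. The algorithms of Moitra and Valiant [11] and of Belkin and Sinha [12] reconstruct a mixture from low-dimensional projections under the same promise. Robust algorithms such as [13] assume closeness to a mixture in total variation, which excludes discrete features with nondegenerate normal limits. Propositions 3 and 9 assume only one-dimensional information. To our knowledge, neither the characterization by subset sums nor its dimension-free form was known.

Several ingredients have precedents.

* The use of moment ideals for quantitative identifiability, as in Proposition 6, and the reduction to coordinate subspaces follow ideas in [12].
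* Isotropic position and the splitting of components that are far apart in Frobenius norm are standard in mixture learning [11, 13].
* The combination of minimax duality and approximation in Proposition 9 follows the pattern of the dense model theorems of Gowers [14] and of Reingold, Trevisan, Tulsiani and Vadhan [15].
* The rotation-invariant construction in the introduction is classical.
* Signed distributions with Fourier transform $\operatorname{tr}(\rho\,e^{i\sum_j\theta_jA_j})$ are the Wigner distributions studied by Schwonnek and Werner [16]. Their projections are probability laws. The vectors of Section 2.2 are positive Gaussian smoothings of such distributions and of their analogues for hyperbolic polynomials.

## 6 Discussion

For untied class proportions, the histogram check captures everything that the normality assumption says about unlabeled data. If it fails, no label makes the scores nearly normal. If it passes on a symmetric convex family, such a label exists, and its risks are the estimated ones. With tied proportions, or with proportions refitted in each direction, even perfect fits do not imply that classes exist.

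No unlabeled procedure can confirm that the label found in this way is the one a user cares about, since that label might be independent of $X$. Our results show that the model is consistent with the data and that the risks it implies are essentially unique.

Three questions remain open. The best exponent in Proposition 9 lies between $c_K$ and $1/2$, and we have not determined it. The residual $\hat\epsilon$ is a supremum over $\Theta$, and we do not give an efficient algorithm for computing it. Finally, for tied weights and unequal variances, Proposition 2 gives necessary algebraic conditions, but we do not know which solutions come from probability laws.
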